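# When Is a Fixed Allocation Bayes-Optimal? A Dichotomy for Best-Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Gaussian linear bandits in which Bayesian fixed-budget best-arm identification needs no adaptivity. Let $D_n$ be the number of extra samples that the best fixed allocation needs to match the Bayes-optimal adaptive algorithm with budget $n$. We prove that $D_n$ is either bounded or linear in $n$, and that the prior has no influence on which case occurs. It is bounded exactly when the convex hull of the arms is a *box*, that is, an invertible linear image of $[-1,1]^{d-1}\times[a,1]$ with $|a|\le 1$. On a box, the Bayesian G-optimal design is within $O(n^{-3/2})$ of the optimal probability of error, which is of order $n^{-1/2}$. If the box has dimension at most two and no rounding is needed, this design is exactly Bayes-optimal. Boxes are also the only arm sets on which one allocation is asymptotically best for all Gaussian priors.

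## 1 INTRODUCTION

In Bayesian fixed-budget best-arm identification (BAI), an instance is drawn from a known prior, and a learner takes $n$ samples before recommending an arm. Performance is measured by the probability of error (PoE), averaged over the prior (Atsidakou et al., 2022). Nguyen et al. (2025) proposed Prior-Informed BAI (PI-BAI), which divides the whole budget among the arms before seeing any reward. They bounded its PoE by $O(n^{-1/2})$ in multi-armed, linear and hierarchical bandits, and found it competitive with adaptive methods, particularly with G-optimal weights.

**The question of optimal fixed allocations.** Adaptive algorithms also err with probability of order $n^{-1/2}$, so the rate does not show what a fixed allocation loses. Consider two examples. With three unrelated arms, a learner can discard the worst one early and save a constant fraction of the budget. With the $2^d$ arms $\{-1,1\}^d$, there are many more arms to discard, but every pull already measures every coordinate at full strength. We therefore ask: *for which arm sets and priors is a fixed allocation as good as the best adaptive algorithm?*

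**Prior works on optimality.** Nguyen et al. (2025) showed that PI-BAI is optimal up to logarithmic factors for two arms with equal prior variances. Huang et al. (2026) proved an explicit asymptotic lower bound of order $n^{-1/2}$ for $K$ independent arms. In the minimax $\varepsilon$-BAI problem, Maiti et al. (2026) showed that adaptivity gains at most logarithmic factors on several arm sets, including the cube. We know of no earlier characterization of the arm sets on which fixed allocations are optimal. Appendix A discusses further work and the origins of our tools.

**Contributions.** **1)** We prove a dichotomy for all finite arm sets and all nondegenerate Gaussian priors. Adaptivity saves a bounded number of samples on boxes, and a positive fraction of the budget on every other arm set (Theorem 4.1). **2)** The classification rests on a rigidity theorem: only on a box can one design estimate every edge direction of the arm polytope optimally (Theorem 4.2). **3)** On boxes, we compare PI-BAI with the Bayes-optimal adaptive algorithm at finite budgets, with explicit constants. The gap is of third order, and it vanishes for segments and parallelograms (Theorem 4.3). **4)** We show that, to leading order, the best fixed allocation must depend on the prior exactly when adaptivity beats it (Corollary 4.5).

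## 2 SETTING

**Notation.** We write $\Delta_K$ for the probability simplex, $e_i$ for the canonical basis vectors, $|\cdot|$ for the Euclidean norm, and $\phi,\Phi$ for the standard normal density and distribution function. For $M\succeq0$, let
$$\|y\|_{M^{-1}}=\sup\{h^\top y: h^\top Mh\le1\}\in[0,\infty].$$
This equals $(y^\top M^{-1}y)^{1/2}$ when $M$ is invertible.

**Background.** The arm set $\mathcal X=\{x_1,\dots,x_K\}$ consists of $K\ge2$ distinct vectors that span $\mathbb R^d$. Its convex hull is $Q$. The model is
$$\theta\sim\mathcal N(\mu_0,\Sigma_0),\qquad Y_t\mid\theta,A_t\sim\mathcal N(\theta^\top x_{A_t},1),$$
where $\Sigma_0\succ0$ and $A_t$ is the arm pulled in round $t$. Other noise levels reduce to this one by rescaling $\theta$. The prior density is $p_0$. Almost surely, the best arm $i_*(\theta)$ is unique and is a vertex of $Q$. An algorithm that recommends $J_n$ has PoE $\mathbb P(J_n\ne i_*(\theta))$.

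Let $\mathcal P_n^{\rm ad}$ be the infimum of the PoE over all algorithms with budget $n$. Let $\mathcal P_n^{\rm fix}$ be the infimum over those that choose their pulls in advance. Both classes may use the prior, the budget, and any decision rule. We study
$$D_n=\min\{D\in\mathbb N\cup\{0\}:\ \mathcal P^{\rm fix}_{n+D}\le\mathcal P^{\rm ad}_n\},$$
which is a deficiency in the sense of Hodges and Lehmann (1970).

**The algorithm.** Given $\omega\in\Delta_K$, PI-BAI pulls arm $i$ exactly $\lfloor n\omega_i\rfloor$ times and recommends the arm with the largest posterior mean. We write $M_\omega=\sum_i\omega_ix_ix_i^\top$.

**Near ties.** For a pair $\alpha=\{x,x'\}$ of vertices of $Q$, put $y_\alpha=x-x'$ and define the *wall*
$$W_\alpha=\{z:\ z^\top x=z^\top x'>z^\top x''\text{ for every other vertex }x''\}.$$
It is relatively open in the hyperplane $y_\alpha^\perp$. It is nonempty exactly when $\alpha$ belongs to the set $\mathcal E$ of edges of $Q$. Let
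$$f_\alpha=|y_\alpha|^{-1}\int_{W_\alpha}p_0(z)\,dz,$$
where $dz$ is $(d-1)$-dimensional measure. Then $f_\alpha>0$ for every edge, whatever the prior.

## 3 ALLOCATIONS AND THEIR ERRORS

**Allocation for one comparison.** By linear programming duality, the *Elfving norm* has two expressions,
$$\|y\|_{\mathcal X}=\min\Big\{\|\lambda\|_1:\sum_i\lambda_ix_i=y\Big\}=\max\Big\{h^\top y:\max_i|h^\top x_i|\le1\Big\}.\tag{1}$$
The second gives $\|y\|_{M_\omega^{-1}}\ge\|y\|_{\mathcal X}$ for every $\omega$. By Cauchy–Schwarz, equality holds if $\omega_i\propto|\lambda_i|$ for a minimizer $\lambda$ (Elfving, 1952). Mixing these weights with a small multiple of the uniform weights gives
$$\|y\|_{\mathcal X}=\min_{\omega\in\Delta_K}\|y\|_{M_\omega^{-1}}=\inf_{\omega\in\Delta_K,\ \omega>0}\|y\|_{M_\omega^{-1}}.\tag{2}$$

**Allocation by G-optimal design.** Following Nguyen et al. (2025), we call $\omega$ *G-optimal* if it maximizes $\log\det(nM_\omega+\Sigma_0^{-1})$. We allow zero weights. We write $\mathcal P_n^{\rm G}$ for the PoE of PI-BAI with any such weights.

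**Allocation by the leading constant.** Define
$$C(\omega)=\sqrt{\tfrac2\pi}\sum_{\alpha\in\mathcal E}f_\alpha\|y_\alpha\|_{M_\omega^{-1}},\qquad C_{\rm fix}=\min_{\omega\in\Delta_K}C(\omega),\qquad C_{\rm ad}=\sqrt{\tfrac2\pi}\sum_{\alpha\in\mathcal E}f_\alpha\|y_\alpha\|_{\mathcal X}.$$
Each norm in $C(\omega)$ is the supremum, over $h$ with $h^\top y_\alpha>0$, of $h^\top y_\alpha\,(h^\top M_\omega h)^{-1/2}$. Hence $C$ is convex and lower semicontinuous, and its minimum is attained.

**Theorem 3.1 (Leading constants).** *As $n\to\infty$,*
$$\sqrt n\,\mathcal P_n^{\rm ad}\to C_{\rm ad},\qquad\sqrt n\,\mathcal P_n^{\rm fix}\to C_{\rm fix}.$$
*For each $\omega\in\Delta_K$, the PoE of PI-BAI with weights $\omega$, multiplied by $\sqrt n$, tends to $C(\omega)$.*

For independent arms with equal prior variances, $C_{\rm ad}$ is the constant in the lower bound of Huang et al. (2026, Theorem 3.3). Theorem 3.1 is a preliminary step for us. It leaves open when the two constants agree, and how much adaptivity still gains when they do.

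## 4 CLASSIFICATION OF BANDIT SETTINGS

### 4.1 Linear Bandits

We call $\mathcal X$ a **box** if
$$Q=T\big([-1,1]^{d-1}\times[a,1]\big)$$
for some invertible linear map $T$ and some $a\in[-1,1]$.

The case $a=-1$ gives parallelotopes centered at the origin. The case $a=1$ gives the two-level factorial model with $d-1$ main effects and an unknown intercept. Arms that are not vertices of $Q$ are unrestricted.

**Theorem 4.1 (Dichotomy).** *Fix any arm set and any prior as in Section 2.*

1. *If $\mathcal X$ is a box, then $\sup_nD_n<\infty$. More precisely, there is a constant $D$ such that $\mathcal P^{\rm G}_{n+D}\le\mathcal P^{\rm ad}_n$ for all large $n$.*
2. *If $\mathcal X$ is not a box, then $D_n/n\to\Gamma-1$, where $\Gamma=(C_{\rm fix}/C_{\rm ad})^2\in(1,d]$.*

Equality of the leading constants would only give $D_n=o(n)$. For instance, an adaptive gain of order $1/n$ in PoE would be worth about $\sqrt n$ samples. The theorem excludes every such intermediate behavior.

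Its second part comes from the following geometric statement.

**Theorem 4.2 (Rigidity).** *There is an $\omega\in\Delta_K$ such that*
$$\|y_\alpha\|_{M_\omega^{-1}}=\|y_\alpha\|_{\mathcal X}\quad\text{for every }\alpha\in\mathcal E\tag{3}$$
*if and only if $\mathcal X$ is a box.*

**Position matters as well as shape.** The square $\{0,1\}^2$ is not a box. Take the prior $\mathcal N(0,I)$. By convexity and symmetry, an optimal allocation gives weights $w,w,1-2w$ to $e_1,e_2,e_1+e_2$. Since $\|e_i\|_{\mathcal X}=1$,
$$\Gamma=\min_{0<w\le1/2}\tfrac12\Big(\tfrac1w+\tfrac1{2-3w}\Big)=1+\tfrac{\sqrt3}2 .$$
Fixed allocations thus need about 87% more samples. With an unknown intercept, the same four treatments form the box $\{0,1\}^2\times\{1\}$, and the overhead is bounded.

### 4.2 Boxes at a Finite Budget

Replacing $x$ by $T^{-1}x$ and $\theta$ by $T^\top\theta$ changes neither the problem nor the G-optimal weights. We therefore take $T=I$.

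Let $k=\dim Q$, so that $k=d$ if $a<1$ and $k=d-1$ if $a=1$. Identifying the best arm means recovering the signs of $\theta_1,\dots,\theta_k$. Write $\Sigma_0^{-1}=\Lambda_0+B_0$, where $\Lambda_0$ is diagonal and $B_0$ has zero diagonal. Let $\Sigma_{0,U}$ be the principal submatrix of $\Sigma_0$ indexed by $U$.

**Theorem 4.3 (Gain from adaptivity on a box).** *Let $n\ge\max\{1,\sum_{i<j}|B_{0,ij}|\}$. The G-optimal weights are exactly those with $nM_\omega=nI-B_0$. If the numbers $n\omega_i$ are integers, then*
$$0\le\mathcal P^{\rm G}_n-\mathcal P^{\rm ad}_n\le\frac4{\pi^2n^{3/2}}\sum_{U\subseteq[k],\ |U|=3}\frac1{\sqrt{\det\Sigma_{0,U}}}.\tag{4}$$
*In particular, PI-BAI is then exactly Bayes-optimal if $k\le2$. Without the integrality assumption, $\mathcal P^{\rm G}_n-\mathcal P^{\rm ad}_n=O(n^{-3/2})$.*

For example, take a $2\times2$ factorial experiment with independent Gaussian priors on the two effects and the intercept. If $4$ divides $n$, no sequential procedure improves on equal replication.

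**A bound that is uniform in the dimension.** Suppose that $\mu_0=0$ and $\Sigma_0=\mathrm{diag}(\sigma_{0,i}^2)$. Then (4) applies to every orthogonal two-level design, such as one formed from columns of a Hadamard matrix. Put $\varepsilon=\sum_{i\le k}(\pi\sigma_{0,i}\sqrt n)^{-1}$. The coordinates are independent, and the sum over triples in (4) is at most $\frac16(\sum_{i\le k}\sigma_{0,i}^{-1})^3$. Hence
$$\mathcal P^{\rm G}_n=1-\prod_{i\le k}\Big(1-\frac1\pi\arctan\frac1{\sigma_{0,i}\sqrt n}\Big),\qquad\mathcal P^{\rm G}_n-\mathcal P^{\rm ad}_n\le\frac{2\pi}3\varepsilon^3.$$
At $\varepsilon=0.05$, the design errs with probability between 4.8% and 5%. No adaptive algorithm gains more than 0.03 percentage points, however many factors there are.

### 4.3 Multi-Armed and Hierarchical Bandits

Multi-armed bandits have $x_i=e_i\in\mathbb R^K$. So do the hierarchical bandits of Nguyen et al. (2025) once the latent effects are integrated out, which only changes $\mu_0$ and $\Sigma_0$.

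**Corollary 4.4 (Canonical arms).** *Let $x_i=e_i$ for $i\in[K]$. For every prior, $D_n$ is bounded if and only if $K=2$. For $K\ge3$, we have $1<\Gamma\le K/2$, and $\Gamma=K/2$ if the prior is exchangeable.*

Thus no nondegenerate hierarchical prior makes a fixed allocation asymptotically optimal with three or more arms.

### 4.4 Allocations That Ignore the Prior

Boxes also characterize when there is nothing to gain from tuning an allocation. In frequentist BAI, the oracle allocation for an instance $\theta$ with unique best arm $x_*$ maximizes (Soare et al., 2014)
$$\mathcal I(\theta,\omega)=\min_{x\in\mathcal X\setminus\{x_*\}}\frac{\theta^\top(x_*-x)}{\|x_*-x\|_{M_\omega^{-1}}}.$$

**Corollary 4.5 (Universal allocations).** *The following are equivalent.*

1. *$\mathcal X$ is a box.*
2. *For some Gaussian prior, $\mathcal P^{\rm fix}_n/\mathcal P^{\rm ad}_n\to1$.*
3. *One $\omega$ minimizes $C(\cdot)$ for every Gaussian prior.*
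4. *One $\omega$ maximizes $\mathcal I(\theta,\cdot)$ for every $\theta$ with a unique best arm.*

## 5 PROOF SCHEME

**From errors to edges.** To leading order, errors occur within distance about $n^{-1/2}$ of a wall. An adaptive learner can find the relevant wall during a short warm-up and then use its Elfving design. A fixed allocation must serve all walls at once. Since every wall has positive weight, the two constants agree exactly when (3) has a solution.

**From edges to boxes.** Suppose that (3) holds, normalize so that $M_\omega=I$, and draw an arm $Z$ from $\omega$. For every unit edge direction $u$, the variable $u^\top Z$ must take values in $\{-1,1\}$. A plane contains at most two such directions up to sign, so every two-dimensional face of $Q$ is a parallelogram. It follows that $Q$ is a sum of segments. A trace inequality then forces these segments to be orthogonal.

**Solving the corners exactly.** On a box, adaptivity might gain $1/n$ on instances where two coordinates are both close to zero. We show that it does not. Reveal everything except the signs of the two smallest coordinates. The posterior on the remaining four points has a single interaction parameter, and this parameter depends on the pulls but not on their rewards. Whatever has been observed, it is best to drive the interaction toward zero. The G-optimal design does this for all pairs at once. Only errors on a third coordinate remain, and they have probability $O(n^{-3/2})$.

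## 6 CONCLUSION

In Gaussian linear bandits, the arm polytope alone decides whether adaptivity has asymptotic value. On boxes it saves a bounded number of samples over PI-BAI with G-optimal weights. Elsewhere it saves a positive fraction of the budget over every fixed allocation.

The constants $D$ and $\Gamma$ depend on the prior, and $\Gamma$ is close to one if the prior concentrates near a single wall. We have not determined whether the gap in (4) is zero for $k\ge3$.

## References

- Arias-Castro, E., Candès, E., and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*.
- Atsidakou, A., Katariya, S., Sanghavi, S., and Kveton, B. (2022). Bayesian fixed-budget best-arm identification. arXiv:2211.08572.
- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.*
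- Frazier, P., Powell, W., and Dayanik, S. (2008). A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.*
- Hodges, J. and Lehmann, E. (1970). Deficiency. *Ann. Math. Statist.*
- Hotelling, H. (1944). Some improvements in weighing and other experimental techniques. *Ann. Math. Statist.*
- Huang, Y., Hou, Y., and Tan, V. (2026). Bayesian best-arm identification with abstention: a polynomial-to-exponential phase transition. arXiv:2606.29203.
- Imbens, G., Qin, C., and Wager, S. (2025). Admissibility of completely randomized trials: a large-deviation approach. Preprint.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Komiyama, J., Ariu, K., Kato, M., and Qin, C. (2024). Rate-optimal Bayesian simple regret in best arm identification. *Math. Oper. Res.*
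- Liang, A., Mu, X., and Syrgkanis, V. (2022). Dynamically aggregating diverse information. *Econometrica*.
- Maiti, A., Xu, Y., and Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- Maynard-Zhang, L., Xiong, Z., Jamieson, K., and Fazel, M. (2026). On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346.
- Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Nguyen, N., Aouali, I., György, A., and Vernade, C. (2025). Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits. *AISTATS*. arXiv:2402.05878.
- Plackett, R. (1954). A reduction formula for normal multivariate integrals. *Biometrika*.
- Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.
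- Soare, M., Lazaric, A., and Munos, R. (2014). Best-arm identification in linear bandits. *NeurIPS*.
- Wang, P.-A., Ariu, K., and Proutiere, A. (2024). On universally optimal algorithms for A/B testing. *ICML*.

## APPENDIX

Appendix A places the results and methods in the literature. Appendix B contains all proofs.

## A FURTHER RELATED WORK

**Optimality of non-adaptive sampling.** In the frequentist setting, Kaufmann et al. (2016) and Wang et al. (2024) establish optimality properties of fixed allocations for two arms. Degenne (2023) and Imbens et al. (2025) compare fixed and adaptive sampling with more arms. These works concern error exponents.

In Gaussian Bayesian problems, deterministic sampling is known to be optimal in models where the decision depends on one linear functional (Frazier et al., 2008, for two alternatives; Liang et al., 2022). The case $k=1$ of Theorem 4.3 is of this kind. Lemma B.2 uses the same principle, that the best final design does not depend on the rewards, for a decision that depends jointly on two functionals.

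**Near ties and edges.** Localizing the Bayes risk near ties is the method of Komiyama et al. (2024) for simple regret and of Huang et al. (2026) for the PoE. Our proof of Theorem 3.1 carries it to linear bandits. Maynard-Zhang et al. (2026) show that the edges of $Q$ govern non-stationary linear BAI, and optimize a design over edge directions.

**Design and Gaussian comparison.** That an orthogonal two-level design estimates every coordinate optimally goes back to Hotelling (1944). This is the easy direction of Theorem 4.2, and our contribution is the converse. Arias-Castro et al. (2013) bound adaptive sensing one coordinate at a time. The joint error needs two coordinates at a time to reach the precision of (4). With equal weights, the functional $v$ below is a Gaussian Shtarkov integral, for which Mourtada (2023) proves a Slepian-type comparison in the non-adaptive case.

## B PROOFS

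### B.1 Guessing One or Two Signs

Let $\vartheta$ range over a finite set $\Theta\subset\mathbb R^q$. The *Gaussian experiment with information* $M\succeq0$ outputs $S\sim\mathcal N(M\vartheta,M)$. Its likelihood ratio with respect to $\mathcal N(0,M)$ is $\exp(\vartheta^\top S-\vartheta^\top M\vartheta/2)$. For positive weights $w=(w_\vartheta)$, define
$$v(w,M)=\mathbb E\max_{\vartheta\in\Theta}w_\vartheta\exp\big(\vartheta^\top G-\vartheta^\top M\vartheta/2\big),\qquad G\sim\mathcal N(0,M).$$
If $w$ is a prior, $v(w,M)$ is the largest probability of guessing $\vartheta$ from $S$. Adding an independent Gaussian vector to $G$ and applying Jensen's inequality gives
$$M\preceq M'\ \Longrightarrow\ v(w,M)\le v(w,M').\tag{5}$$

A *sequential strategy* chooses $\zeta_t\in\mathbb R^q$ from the past and from independent randomness, and observes $Y_t\sim\mathcal N(\zeta_t^\top\vartheta,1)$. Let $\bar{\mathbb E}$ denote expectation when each $Y_t$ is instead a fresh $\mathcal N(0,1)$ variable. Put $w_0=w$ and
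$$w_{t,\vartheta}=w_{t-1,\vartheta}\exp\big(Y_t\zeta_t^\top\vartheta-(\zeta_t^\top\vartheta)^2/2\big).$$
By a change of measure, the strategy guesses $\vartheta$ after $n$ rounds with probability at most $\bar{\mathbb E}\max_\vartheta w_{n,\vartheta}=\bar{\mathbb E}\,v(w_n,0)$.

Let $\mathcal F_t$ contain everything known just before $Y_t$, including $\zeta_t$. Covariances of independent Gaussian vectors add. So, for every $\mathcal F_t$-measurable $M\succeq0$,
$$\bar{\mathbb E}[v(w_t,M)\mid\mathcal F_t]=v(w_{t-1},M+\zeta_t\zeta_t^\top).\tag{6}$$

**Lemma B.1 (One sign).** *Let $\Theta=\{-b,b\}$ with $b>0$. If $\sum_{t\le n}\zeta_t^2\le n$ almost surely, the probability of a correct guess is at most $v(w,n)$. For the uniform prior, $v(w,n)=\Phi(b\sqrt n)$.*

*Proof.* By (6), $v(w_t,n-\sum_{s\le t}\zeta_s^2)$ has constant expectation. By (5), its final value is at least $v(w_n,0)$. Under the uniform prior, the best guess from $S\sim\mathcal N(n\vartheta,n)$ follows the sign of $S$. ∎

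**Lemma B.2 (Two signs).** *Let $\Theta=\{\pm b_1\}\times\{\pm b_2\}$ with $b_1,b_2>0$, and let the prior be $w_\vartheta\propto\exp(\beta^\top\vartheta-c\,\vartheta_1\vartheta_2)$ with $|c|\le n$. If $\zeta_t\in[-1,1]^2$ for all $t\le n$, the probability of a correct guess is at most*
$$v\left(w,\begin{pmatrix}n&-c\\-c&n\end{pmatrix}\right).$$

*Proof.* Every positive weight vector on $\Theta$ can be written uniquely as $\exp(\beta_0+\beta^\top\vartheta-c\,\vartheta_1\vartheta_2)$. We call $c=c(w)$ its interaction. For $|r|\le\tau$, write $N_{\tau,r}=\begin{pmatrix}\tau&r\\r&\tau\end{pmatrix}$. Let $r_\tau(c)$ be the point of $[-\tau,\tau]$ nearest to $-c$.

*Step 1: for every $w$, the map $r\mapsto v(w,N_{\tau,r})$ is maximized at $r_\tau(c(w))$.* Fix $p>1$. For $g\in\mathbb R^2$, set
$$L_\vartheta=w_\vartheta e^{\vartheta^\top g-\vartheta^\top N_{\tau,r}\vartheta/2},\qquad F(g,r)=\Big(\sum_\vartheta L_\vartheta^p\Big)^{1/p},\qquad\rho_\vartheta=\frac{L_\vartheta^p}{F^p}.$$
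Then $\rho$ is a distribution on $\Theta$, and
$$\partial_rF=-F\,\mathbb E_\rho[\vartheta_1\vartheta_2],\qquad\partial_{g_1}\partial_{g_2}F=F\big(\mathbb E_\rho\vartheta_1\,\mathbb E_\rho\vartheta_2+p\,\mathrm{Cov}_\rho(\vartheta_1,\vartheta_2)\big).$$
For $|r|<\tau$, the density $\varphi_r$ of $G\sim\mathcal N(0,N_{\tau,r})$ satisfies $\partial_r\varphi_r=\partial_{g_1}\partial_{g_2}\varphi_r$ (Plackett, 1954). Since $F$ and its derivatives grow at most exponentially, integration by parts gives
$$\frac d{dr}\mathbb EF(G,r)=(p-1)\,\mathbb E\big[F\,\mathrm{Cov}_\rho(\vartheta_1,\vartheta_2)\big].$$
Moreover,
$$\mathrm{Cov}_\rho(\vartheta_1,\vartheta_2)=4b_1b_2(\rho_{++}\rho_{--}-\rho_{+-}\rho_{-+}),\qquad\frac{\rho_{++}\rho_{--}}{\rho_{+-}\rho_{-+}}=e^{-4pb_1b_2(c(w)+r)}.$$
The derivative therefore has the sign of $-(c(w)+r)$. By continuity at $r=\pm\tau$, the expectation $\mathbb EF(G,r)$ is maximized at $r_\tau(c(w))$. Now let $p\to\infty$, using $\max L\le F\le4^{1/p}\max L$.

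*Step 2: a supermartingale.* The update rule gives $c(w_t)=c(w_{t-1})+\zeta_{t,1}\zeta_{t,2}$, which does not involve $Y_t$. Thus $r^{(t)}=r_{n-t}(c(w_t))$ is $\mathcal F_t$-measurable. Let $V_t=v(w_t,N_{n-t,r^{(t)}})$. Applying (6), then (5) with $\zeta_{t,i}^2\le1$, and then Step 1,
$$\bar{\mathbb E}[V_t\mid\mathcal F_t]=v\big(w_{t-1},N_{n-t,r^{(t)}}+\zeta_t\zeta_t^\top\big)\le v\big(w_{t-1},N_{n-t+1,\,r^{(t)}+\zeta_{t,1}\zeta_{t,2}}\big)\le V_{t-1}.$$
Hence $\bar{\mathbb E}\,v(w_n,0)=\bar{\mathbb E}V_n\le V_0=v(w,N_{n,-c})$. ∎

### B.2 Proof of Theorem 3.1

We first record a simple fact:
$$\text{if }\|y_\alpha\|_{M_\omega^{-1}}<\infty\text{ for every edge, then }M_\omega\text{ is invertible.}\tag{7}$$
Indeed, suppose $h^\top M_\omega h=0$. Finiteness forces $h^\top y_\alpha=0$ for every edge. The graph of a polytope is connected, so $h^\top x$ is constant on $Q$. It vanishes on the support of $\omega$, hence on $\mathcal X$, and so $h=0$.

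**Lower bounds.** Fix vectors $h_\alpha$ with $h_\alpha^\top y_\alpha>0$. Consider algorithms, along a sequence of budgets, such that almost surely
$$\sum_{t\le n}(h_\alpha^\top x_{A_t})^2\le n\quad\text{for all }\alpha\in\mathcal E.\tag{8}$$
Choose compact sets $W'_\alpha\subset W_\alpha$. For small $\delta>0$, the endpoints of $\alpha$ strictly beat all other vertices throughout $\{z+uh_\alpha:z\in W'_\alpha,\ |u|\le\delta\}$. These sets are therefore disjoint.

For $0<u\le\delta$, the instances $z\pm uh_\alpha$ have different best arms. Subtract $z^\top x_{A_t}$ from each reward and apply Lemma B.1 with $\zeta_t=h_\alpha^\top x_{A_t}$. The error probabilities on these two instances sum to at least $2\Phi(-u\sqrt n)$.

The map $(z,u)\mapsto z+uh_\alpha$ has Jacobian $h_\alpha^\top y_\alpha/|y_\alpha|$. So the PoE $\mathcal P_n$ satisfies
$$\mathcal P_n\ge\sum_{\alpha\in\mathcal E}\frac{h_\alpha^\top y_\alpha}{|y_\alpha|}\int_{W'_\alpha}\int_0^\delta\min_\pm p_0(z\pm uh_\alpha)\;2\Phi(-u\sqrt n)\,du\,dz.$$
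Rescale $u$ by $\sqrt n$, apply Fatou's lemma, and let $W'_\alpha$ increase to $W_\alpha$. Since $\int_0^\infty2\Phi(-s)\,ds=\sqrt{2/\pi}$,
$$\liminf\sqrt n\,\mathcal P_n\ge\sqrt{2/\pi}\sum_{\alpha\in\mathcal E}f_\alpha h_\alpha^\top y_\alpha.\tag{9}$$

If $h_\alpha$ attains the maximum in (1), every algorithm satisfies (8). Then (9) gives the lower bound $C_{\rm ad}$.

If the allocations are fixed and their proportions converge to $\omega$, then (8) holds for large $n$ whenever all $h_\alpha^\top M_\omega h_\alpha<1$. Optimizing (9) over such vectors gives the lower bound $C(\omega)$, also when it is infinite. For $\mathcal P_n^{\rm fix}$, we may assume that the allocation is deterministic and uses the whole budget. Passing to subsequences with convergent proportions gives the lower bound $C_{\rm fix}$.

**Upper bound for PI-BAI.** By (7), we may assume that $M_\omega$ is invertible. The posterior covariance $\hat\Sigma_n$ is deterministic, and $n\hat\Sigma_n\to M_\omega^{-1}$. The posterior mean $m\sim\mathcal N(\mu_0,\Sigma_0-\hat\Sigma_n)$ is independent of $\xi=\theta-m\sim\mathcal N(0,\hat\Sigma_n)$. For large $n$, it has a density $p_n$.

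Any three vertices are affinely independent, so they tie only on a subspace of codimension two. The segment $[m,m+\xi]$ almost surely avoids these subspaces. An error therefore requires the segment to meet a wall. Given $\xi$, it meets $W_\alpha$ with probability
$$\frac{|\xi^\top y_\alpha|}{|y_\alpha|}\int_0^1\int_{W_\alpha}p_n(z-s\xi)\,dz\,ds.$$
Write $\xi=\hat\Sigma_n^{1/2}g$ with $g$ standard Gaussian. For each $g$, the double integral tends to $|y_\alpha|f_\alpha$. It is at most $|y_\alpha|$ times the maximal density of $y_\alpha^\top m$, which is bounded for large $n$. Also,
$$\sqrt n\,\mathbb E|\xi^\top y_\alpha|\to\sqrt{2/\pi}\,\|y_\alpha\|_{M_\omega^{-1}}.$$
A union bound and dominated convergence give $\limsup\sqrt n\,\mathcal P_n\le C(\omega)$. Taking a minimizer $\omega$ proves the statement about $\mathcal P^{\rm fix}_n$.

**Upper bound with a warm-up.** Pull each arm $\lceil n^{3/4}\rceil$ times, and keep the pair $\alpha$ of vertices with the largest empirical means. Let $\lambda$ attain the minimum in (1) for $y_\alpha$. Divide the remaining budget in proportion to $|\lambda_i|$, rounding down. Decide between the two vertices by the sign of $\sum_i\lambda_i\bar Y_i$, where $\bar Y_i$ is the second-stage mean. Given $\theta$ and the warm-up, this statistic is Gaussian with mean $\theta^\top y_\alpha$ and variance
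$$s_\alpha^2=(1+o(1))\|y_\alpha\|_{\mathcal X}^2/n.$$

Let $\delta=n^{-1/3}$. The probability that some warm-up mean is off by $\delta/2$ or more is at most $2K\exp(-n^{1/12}/8)$. By affine independence, the probability that three vertices have true means within $\delta$ of each other is $O(\delta^2)$. Both probabilities are $o(n^{-1/2})$.

Outside these events, the best vertex is kept. Its opponent is either the second-best vertex or has a gap above $\delta$. The latter case contributes at most $\max_\alpha\Phi(-\delta/s_\alpha)=o(n^{-1/2})$. Hence
$$\mathcal P_n\le\sum_\alpha\int_{\mathbb R}g_\alpha(u)\,\Phi(-|u|/s_\alpha)\,du+o(n^{-1/2}),$$
where the sum is over all pairs of vertices and, with $z_u=z+uy_\alpha/|y_\alpha|^2$,
$$g_\alpha(u)=|y_\alpha|^{-1}\int_{y_\alpha^\perp}p_0(z_u)\,\mathbf 1\{\alpha\text{ is the top pair of vertices at }z_u\}\,dz.$$
The function $g_\alpha$ is bounded. As $u\to0$, the indicator tends to $\mathbf 1\{z\in W_\alpha\}$ for almost every $z$, so $g_\alpha(u)\to f_\alpha$. This limit is zero for non-edges. Rescaling $u$ by $s_\alpha$ gives $\limsup\sqrt n\,\mathcal P_n\le C_{\rm ad}$. ∎

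### B.3 Proof of Theorem 4.2

Both sides of the equivalence are invariant under invertible linear maps.

Suppose first that $Q=[-1,1]^{d-1}\times[a,1]$. The uniform allocation on the vertices $\{-1,1\}^{d-1}\times\{1\}$ has $M_\omega=I$. Every edge is parallel to some $e_i$. Taking $h=e_i$ in (1) gives $\|e_i\|_{\mathcal X}\ge1=\|e_i\|_{M_\omega^{-1}}$. Together with (2), this proves (3).

Conversely, assume (3). By (7), we may change coordinates so that $M_\omega=I$. Let $Z$ be an arm drawn from $\omega$, so that $\mathbb E[ZZ^\top]=I$.

**Step 1: edge directions give random signs.** Let $u$ be a unit vector parallel to an edge. By (3), $\|u\|_{\mathcal X}=1$. By (1), there is an $h$ with $h^\top u=1$ and $|h^\top x|\le1$ on $Q$. Since $|h|^2=\mathbb E(h^\top Z)^2\le1$, equality in Cauchy–Schwarz forces $h=u$. As $\mathbb E(u^\top Z)^2=1$, we obtain
$$|u^\top x|\le1\ \text{ on }Q,\qquad u^\top Z\in\{-1,1\}\ \text{ almost surely}.\tag{10}$$

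**Step 2: $Q$ is a sum of segments.** Let $u,u'$ be non-parallel unit edge directions. The sign $(u^\top Z)(u'^\top Z)$ has mean $u^\top u'\in(-1,1)$, so it takes both values. If $su+s'u'$ is also a unit edge direction, then (10) gives $|s+s'|=|s-s'|=1$, and hence $ss'=0$.

Every two-dimensional face of $Q$ thus has only two edge directions and is a parallelogram. A polytope whose two-dimensional faces are all centrally symmetric is a Minkowski sum of segments (Schneider, 2014, Section 3.5). Therefore
$$Q=x_0+\sum_{j=1}^N\ell_j[-u_j,u_j],$$
with $\ell_j>0$ and pairwise non-parallel unit vectors $u_j$. Each $u_j$ is an edge direction, as one sees by maximizing a generic functional in $u_j^\perp$. So (10) implies
$$|u_j^\top x_0|+\sum_{l=1}^N\ell_l|u_j^\top u_l|\le1\quad\text{for every }j.\tag{11}$$

**Step 3: a trace inequality.** *Suppose that $F=x_F+\sum_{j\in J}\ell_j[-u_j,u_j]$ is a subset of $Q$ that contains $Z$ almost surely, and that $u_j^\top Z$ takes both signs for each $j\in J$. Then the vectors $(u_j)_{j\in J}$ are orthonormal and orthogonal to $x_F$, and $\ell_j=1$ for $j\in J$.*

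For $j\in J$, the image of $F$ under $x\mapsto u_j^\top x$ is exactly $[-1,1]$. Comparing centers and half-lengths gives
$$u_j^\top x_F=0,\qquad\sum_{l\in J}\ell_l|u_j^\top u_l|=1.\tag{12}$$
Let $\Pi$ be the orthogonal projection onto the span of $(u_j)_{j\in J}$, and let $H=\sum_{j\in J}\ell_ju_ju_j^\top$. The nonzero eigenvalues of $H$ are eigenvalues of the matrix $(\ell_lu_j^\top u_l)_{j,l\in J}$. By (12), the absolute row sums of this matrix equal one. Hence $H\preceq\Pi$.

Since $Z\in F$ and $\Pi x_F=0$, we can write $\Pi Z=\sum_{j\in J}\ell_j\epsilon_ju_j$ with $|\epsilon_j|\le1$. By (10),
$$\operatorname{tr}\Pi=\mathbb E[Z^\top\Pi Z]=\sum_{j\in J}\ell_j\,\mathbb E[\epsilon_j\,u_j^\top Z]\le\sum_{j\in J}\ell_j=\operatorname{tr}H.$$
It follows that $H=\Pi$, so $\sum_{l\in J}\ell_l(u_j^\top u_l)^2=1$ for each $j\in J$. Subtracting this from (12) shows that every $|u_j^\top u_l|$ is $0$ or $1$. The vectors are non-parallel, so they are orthogonal. Then (12) gives $\ell_j=1$.

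**Step 4: conclusion.** Suppose that every $u_j^\top Z$ takes both signs. Step 3 with $F=Q$ shows that $Q$ is a cube whose center $x_0$ is orthogonal to its edges. Since $Q$ spans $\mathbb R^d$, either $N=d$ and $x_0=0$, or $N=d-1$ and $x_0\ne0$. These are boxes with $a=-1$ and $a=1$, respectively.

Otherwise, after relabeling and changing a sign, $u_N^\top Z=1$ almost surely. Let $F$ be the face of $Q$ on which $u_N^\top x=1$. It contains $Z$, and it is a translate of the sum of the segments indexed by $J=\{j:u_j\perp u_N\}$. For $j\in J$,
$$\mathbb E[u_j^\top Z]=\mathbb E[(u_j^\top Z)(u_N^\top Z)]=u_j^\top u_N=0,$$
so Step 3 applies. The support of $Z$ spans $\mathbb R^d$, so $|J|\ge d-1$. Thus $(u_j)_{j\in J}$ and $u_N$ form an orthonormal basis.

For $j\in J$, the term $l=j$ in (11) already equals one. Hence $x_0$ and all $u_l$ with $l\notin J$ are orthogonal to $u_j$. They are therefore multiples of $u_N$, and $N$ is the only index outside $J$. In this basis, $Q=[-1,1]^{d-1}\times[a,1]$, and (10) gives $a\ge-1$. ∎

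### B.4 Proof of Theorem 4.3

**Step 1: the G-optimal design.** Put $M^\circ=nI-B_0$ and $\Lambda=nI+\Lambda_0$. Give each vertex $x\in\{-1,1\}^{d-1}\times\{1\}$, with coordinates $x^{(i)}$, the weight
$$2^{1-d}\Big(1-\frac1n\sum_{i<j}B_{0,ij}\,x^{(i)}x^{(j)}\Big).$$
These weights are nonnegative by the assumption on $n$. Under the uniform law on these vertices, the products $x^{(i)}x^{(j)}$ with $i<j$ are centered and orthonormal. So the weights sum to one and satisfy $nM_\omega=M^\circ$.

All arms lie in $[-1,1]^d$, so every $M_\omega$ has diagonal entries at most one. Hadamard's inequality gives $\det(nM_\omega+\Sigma_0^{-1})\le\det\Lambda$, with equality exactly when $nM_\omega=M^\circ$. This proves the first claim.

Consider now the Gaussian experiment $S\sim\mathcal N(M^\circ\theta,M^\circ)$. Its posterior is $\mathcal N(m,\Lambda^{-1})$, where $m=\mathbb E[\theta\mid S]$, and has independent coordinates. Let
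$$\mathcal P_n^\circ=\mathbb P(m_l\theta_l<0\text{ for some }l\le k).$$
If the $n\omega_i$ are integers, then $\sum_tY_tx_{A_t}$ has the law of $S$ given $\theta$, so $\mathcal P_n^{\rm G}=\mathcal P_n^\circ$. We show that $\mathcal P_n^\circ-\mathcal P_n^{\rm ad}$ is at most the right side of (4), with or without integrality.

**Step 2: reduction to two signs.** If $k\ge2$, let $J$ contain the indices of the two smallest of $|\theta_1|,\dots,|\theta_k|$. If $k=1$, let $J=\{1\}$. Let $\mathcal O$ consist of all the magnitudes $|\theta_l|$, $l\le d$, and all the signs outside $J$.

The set $J$ depends only on the magnitudes. So, given $\mathcal O$, the possible values of $\theta_J$ have weights $w$ proportional to $p_0$. If $J=\{i,j\}$, these weights have interaction $c=B_{0,ij}$, and $|c|\le n$.

Given $\mathcal O$, any bandit algorithm is a sequential strategy for $\theta_J$: subtract the known part of each reward, and let $\zeta_t$ be the $J$-coordinates of $x_{A_t}$. A correct recommendation determines $\theta_J$. By Lemma B.1 or B.2,
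$$\mathbb P\big(J_n=i_*(\theta)\mid\mathcal O\big)\le v(w,M^\circ_{JJ}).$$

From $(\mathcal O,S)$ one can compute $S_J-M^\circ_{JJ^c}\theta_{J^c}$, whose law given $\theta$ is $\mathcal N(M^\circ_{JJ}\theta_J,M^\circ_{JJ})$. The best guess of $\theta_J$ from $(\mathcal O,S)$ therefore succeeds with conditional probability at least $v(w,M^\circ_{JJ})$. This best guess follows the signs of $m_J$, because the coordinates of $\theta$ are independent Gaussians given $S$. Averaging over $\mathcal O$ gives
$$\mathcal P_n^{\rm ad}\ge\mathbb P(m_l\theta_l<0\text{ for some }l\in J).$$
An index $l\in[k]\setminus J$ has at least two smaller coordinates. Hence
$$\mathcal P_n^\circ-\mathcal P_n^{\rm ad}\le\sum_{l\le k}\ \sum_{\substack{i<j\le k\\ i,j\ne l}}\mathbb P\big(m_l\theta_l<0,\ |\theta_i|\le|\theta_l|,\ |\theta_j|\le|\theta_l|\big).\tag{13}$$

**Step 3: the third coordinate.** Fix $U=\{i,j,l\}$. Since $\Lambda$ is diagonal, $\xi_l=\theta_l-m_l\sim\mathcal N(0,\Lambda_{ll}^{-1})$ is independent of $(\theta_i,\theta_j,m_l)$.

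Given $\xi_l$, the event in (13) requires $\theta_l$ to lie between $0$ and $\xi_l$. It confines $(\theta_i,\theta_j,m_l)$ to a set of volume
$$\int_0^{|\xi_l|}4s^2\,ds=\tfrac43|\xi_l|^3.$$
This Gaussian vector has covariance $\Sigma_{0,U}-\Lambda_{ll}^{-1}e_le_l^\top$. Conditioning on more coordinates reduces variance, so $(\Sigma_{0,U}^{-1})_{ll}\le(\Sigma_0^{-1})_{ll}=\Lambda_{ll}-n$. The determinant of the covariance is thus
$$\det\Sigma_{0,U}\,\Big(1-\frac{(\Sigma_{0,U}^{-1})_{ll}}{\Lambda_{ll}}\Big)\ge\frac n{\Lambda_{ll}}\det\Sigma_{0,U}.$$
Bound the density by its maximum, and use $\mathbb E|\xi_l|^3=2\sqrt{2/\pi}\,\Lambda_{ll}^{-3/2}$. The corresponding term in (13) is at most
$$\frac43\cdot\frac{2\sqrt{2/\pi}}{\Lambda_{ll}^{3/2}}\cdot\frac{\sqrt{\Lambda_{ll}/n}}{(2\pi)^{3/2}\sqrt{\det\Sigma_{0,U}}}\le\frac4{3\pi^2n^{3/2}\sqrt{\det\Sigma_{0,U}}}.$$
Each triple $U$ appears three times in (13). This proves (4).

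**Step 4: rounding.** For real $\nu\ge1$, define
$$R(\nu)=\mathbb E\Big[1-\prod_{l\le k}\Phi(\sqrt\nu\,|\theta_l|)\Big].$$
We claim that
$$\mathcal P_n^{\rm G}=R(n)+O(n^{-3/2}),\qquad\mathcal P_n^\circ=R(n)+O(n^{-3/2}).\tag{14}$$
Rounding changes the information matrix by $O(1)$. In both experiments, the posterior covariance is therefore $\hat\Sigma_n=I/n+O(n^{-2})$. With $m$ the respective posterior mean, the vector $(m,\sqrt n(\theta-m))$ is Gaussian with mean $(\mu_0,0)$ and covariance $\Omega_n=\Omega+O(1/n)$, where $\Omega=\mathrm{diag}(\Sigma_0,I)$. The PoE is the probability that this vector lies in
$$E_n=\{(z,g):z_l(z_l+g_l/\sqrt n)<0\text{ for some }l\le k\}.$$
With covariance $\Omega$ instead, this probability is exactly $R(n)$.

By the mean value theorem, for large $n$ the two Gaussian densities differ pointwise by at most $O(1/n)$ times the Gaussian density with the same mean and covariance $2\Omega$. Under the latter, $E_n$ has probability $O(n^{-1/2})$, because it requires $|z_l|\le|g_l|/\sqrt n$ for some $l$. This proves (14).

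Steps 2 and 3 give $\mathcal P_n^{\rm ad}\ge\mathcal P_n^\circ-O(n^{-3/2})$. The last claim of the theorem follows. ∎

### B.5 Proof of Theorem 4.1

Both $\mathcal P^{\rm ad}_n$ and $\mathcal P^{\rm fix}_n$ are nonincreasing in $n$. By Theorem 3.1, they are positive and tend to zero, so every $D_n$ is finite.

**Boxes.** The density of $\theta_1$ is bounded below on $[-1,1]$, and each factor in the definition of $R$ is at least $1/2$. So there is a $c_1>0$ such that, for all $\nu\ge1$,
$$-R'(\nu)\ge2^{-k}\nu^{-1/2}\,\mathbb E\big[|\theta_1|\,\phi(\sqrt\nu\,\theta_1)\big]\ge c_1\nu^{-3/2}.$$
By Section B.4, there is a $c_2$ such that, for large $n$,
$$\mathcal P_n^{\rm G}\le R(n)+c_2n^{-3/2},\qquad\mathcal P_n^{\rm ad}\ge R(n)-c_2n^{-3/2}.$$
Fix an integer $D\ge2^{5/2}c_2/c_1$. For large $n\ge D$,
$$\mathcal P^{\rm G}_{n+D}\le R(n)-c_1D(2n)^{-3/2}+c_2n^{-3/2}\le R(n)-c_2n^{-3/2}\le\mathcal P_n^{\rm ad}.$$

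**Other arm sets.** Let $\omega$ minimize $C$. By (2), each term of $C(\omega)$ is at least the corresponding term of $C_{\rm ad}$. By Theorem 4.2 and $f_\alpha>0$, one of these inequalities is strict. Hence $\Gamma>1$.

The theorem of Kiefer and Wolfowitz (1960) provides an $\omega'$ with $\|x\|_{M_{\omega'}^{-1}}\le\sqrt d$ for all $x\in\mathcal X$. By (1) and the triangle inequality, $\|y\|_{M_{\omega'}^{-1}}\le\sqrt d\,\|y\|_{\mathcal X}$ for all $y$. Hence $\Gamma\le d$.

Finally, Theorem 3.1 gives $\mathcal P^{\rm fix}_{\lfloor sn\rfloor}/\mathcal P^{\rm ad}_n\to\sqrt{\Gamma/s}$ for every $s\ge1$. By monotonicity, $(n+D_n)/n\to\Gamma$. ∎

### B.6 Proofs of the Corollaries

**Proof of Corollary 4.4.** For $K=2$, the arms are the images of $(\pm1,1)$ under an invertible linear map, so they form a box. For $K\ge3$, the polytope has a triangular face, so they do not.

Every edge has Elfving norm $2$, and has norm $\sqrt{2K}$ under the uniform allocation. Hence $\Gamma\le K/2$. For an exchangeable prior, $C$ is symmetric and convex, so the uniform allocation minimizes it. ∎

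**Proof of Corollary 4.5.** Statements 1 and 2 are equivalent by Theorems 3.1 and 4.2.

Suppose that $\mathcal X$ is a box and that $\omega$ satisfies (3). By (2), this $\omega$ minimizes every term of $C$, which gives statement 3. Each $x_*-x$ is a nonnegative combination of the vectors $x_*-x'$ with $x'$ adjacent to $x_*$. By the triangle inequality, the minimum defining $\mathcal I$ may therefore be restricted to these neighbors. This gives statement 4.

For the converses, fix an edge $\alpha$, a point $z\in W_\alpha$, and an allocation $\omega'$ with positive weights. It suffices to prove
$$\|y_\alpha\|_{M_\omega^{-1}}\le\|y_\alpha\|_{M_{\omega'}^{-1}}.\tag{15}$$
Indeed, (2) then gives (3), and Theorem 4.2 applies.

Assume statement 3, and take the prior $\mathcal N(z,\eta^2I)$ with $\eta\to0$. Then $f_\alpha\to\infty$. Every other wall is at positive distance from $z$, so its weight tends to zero. Dividing $C(\omega)\le C(\omega')$ by $f_\alpha$ gives (15).

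Assume statement 4, and take $\theta=z+\eta y_\alpha$ with $\eta>0$ small. The best arm is an endpoint of $\alpha$. Its gap along $\alpha$ is $\eta|y_\alpha|^2$, while its gaps along its other edges stay bounded away from zero. Hence
$$\frac{\eta|y_\alpha|^2}{\|y_\alpha\|_{M_{\omega'}^{-1}}}=\mathcal I(\theta,\omega')\le\mathcal I(\theta,\omega)\le\frac{\eta|y_\alpha|^2}{\|y_\alpha\|_{M_\omega^{-1}}},$$
which is (15). ∎
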